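\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\Span}{{\rm Span}}
\newcommand{\eps}{\epsilon}
\newcommand{\e}{{\rm e}}
\newcommand{\sr}{{\rm sr}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}

\begin{document}

\title[On the strong rank of random matrices]{On the strong rank of inhomogeneous random matrices with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $m$ by $n$ real matrices with independent entries, assuming only that the atoms of the entry $(i,j)$ have mass at most $p(i/m,j/n)$, where $p$ is a fixed continuous function with values in $]0,1[$. For $k$ of order $m$, with $m-k$ at least a large multiple of $\ln m$, we determine within a factor $1+o(1)$ the largest $n$ for which this assumption forces any $k$ columns to be linearly independent with high probability. In particular, the worst case has a transition at $n=\sigma_*(m/\e)^{3/2}$, where $\sigma_*$ is given by a variational formula in $p$. Below this width by a constant factor, any $m-O(\ln(n/m))$ columns are independent. Above it by a constant factor, there are examples with $m-cm/\ln m$ dependent columns.
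\end{abstract}

\maketitle

\section{Introduction}

Let $A=(a_{ij})$ be an $m\times n$ matrix, $n\ge m$, whose entries are independent real random variables. Its strong rank $\sr(A)$, also called its Kruskal rank, is the largest $k$ such that any $k$ columns of $A$ are linearly independent. We fix a continuous function $p:[0,1]^2\to\,]0,1[$, the \emph{profile}, and make a single assumption.
\begin{itemize}
\item[(H)] {\em For all $i,j$ and all $x\in\R$, $\P(a_{ij}=x)\le p(i/m,j/n)$.}
\end{itemize}
The $mn$ laws may all be different and may depend on $m$. They need not have moments or lie on a lattice. We ask how small $\sr(A)$ can be under (H).

For a number $q\in\,]0,1[$ and $K=\lfloor 1/q\rfloor$, let $\nu_q$ be the law with mass $q$ at each of $0,\dots,K-1$ and mass $1-Kq$ at $K$. Its variance $\sigma^2(q)$ is the smallest possible for an integer valued variable with atoms at most $q$. For $q\ge\frac12$ it equals $q(1-q)$. We write $\sigma(s,t)=\sigma(p(s,t))$ and set
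\begin{equation}\label{sigmastar}
\sigma_*^2=\inf_u\ \exp\int_0^1\ln\Big(\int_0^1\sigma^2(s,t)\,u(t)^3\,dt\Big)ds,
\qquad n_c=\sigma_*\Big(\frac m\e\Big)^{3/2},
\end{equation}
where $u$ runs over the bounded probability densities on $[0,1]$.

\begin{prop}\label{prop1}
Let $\eps\in\,]0,1[$.
\\
1. There are $C,c,m_0>0$, depending only on $p$ and $\eps$, such that if $m\ge m_0$ and $m\le n\le(1-\eps)n_c$, every matrix satisfying \emph{(H)} obeys
$$\P\big(m-\sr(A)\le C\ln(n/m)\big)\ge1-\e^{-cm}.$$
2. Suppose that $m\to\infty$ and $n/n_c\to\beta\in\,]1,\infty[$. Every sequence of matrices satisfying \emph{(H)} has $m-\sr(A)\le(2\ln\beta+\eps)\,m/\ln m$ with probability tending to $1$. There is such a sequence, with bounded integer entries, for which
$$\P\Big(m-\sr(A)\ge(2\ln\beta-\eps)\frac m{\ln m}\Big)\to1.$$
\end{prop}

Rows and columns enter $\sigma_*$ differently. If $p$ depends only on the row, Jensen's inequality shows that $\sigma_*$ is the \emph{geometric} mean of $\sigma$. If $p$ depends only on the column, H\"older's inequality shows that it is the \emph{harmonic} mean of $\sigma$, the optimal $u$ being proportional to $1/\sigma$.

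The width $n_c$ is the endpoint of a curve of thresholds. Let $\Z^*=\Z\setminus\{0\}$. Let $\mathcal M$ be the set of bounded probability densities $\mu(t,z)$ on $[0,1]\times\Z^*$ which are even in $z$ and vanish for all but finitely many $z$. For $\mu\in\mathcal M$ put
$$
H(\mu)=-\int_0^1\sum_z\mu\ln\mu\,dt,\qquad
L(\mu)=\int_0^1\ln\Big(2\pi\int_0^1\sigma^2(s,t)\sum_zz^2\mu(t,z)\,dt\Big)ds.
$$
For $\alpha\in\,]0,1]$ and real numbers $0<k\le m$, define
\begin{equation}\label{nstar}
\gamma(\alpha)=\inf_{\mu\in\mathcal M}\exp\Big(\frac{L(\mu)}{2\alpha}-H(\mu)-1\Big),
\qquad n_*(m,k)=\gamma(k/m)\,k^{1+\frac m{2k}}.
\end{equation}

\begin{prop}\label{prop2}
Let $\alpha_0,\eps\in\,]0,1[$, and let $k$ be an integer with $\alpha_0m\le k\le m$.
\\
1. There are $C,c,m_0>0$, depending only on $p,\alpha_0,\eps$, such that if $m\ge m_0$, $k\le m-C\ln m$ and $m\le n\le(1-\eps)n_*(m,k)$, every matrix satisfying \emph{(H)} obeys $\P(\sr(A)<k)\le\e^{-cm}$.
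\\
2. If $m\to\infty$ and $n\ge(1+\eps)n_*(m,k)$, there are matrices satisfying \emph{(H)}, with bounded integer entries, such that $\P(\sr(A)<k)\to1$. When $p$ is constant, one may take all the entries of law $\nu_p$.
\end{prop}

\begin{rem}
The order $\ln(n/m)$ in Proposition~\ref{prop1} is optimal when $n/m$ is large. Take entries of law $\nu_q$, $q=\min p$, and let $r$ be the largest integer with $nq^r\ge2m$. With probability tending to $1$, at least $m$ columns vanish on the first $r$ rows, and then $\sr(A)\le m-r$. We do not determine the best constant $C$.
\end{rem}

The strong rank appears in Koml\'os's argument for the invertibility of Bernoulli matrices, see \cite{Bo}. Bruneau and Germinet \cite{BG} adapted this argument to entries which are not identically distributed, using the Bernoulli decomposition of \cite{AGKW}. Their hypothesis involves a parameter $\rho<\frac12$. It implies (H) with $p\equiv1-\rho$, and it holds for Bernoulli entries of any parameter in $]\rho,\frac12]$. They prove that a square matrix is singular with probability $O(n^{-1/2})$, and their first step \cite[Lemma~4]{BG} is the bound
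$$\P(\sr(A)<k)\le\binom nk\frac{(1-\rho)^{m-k+1}}\rho.$$
For $n=m^{1+\delta}$, with $\delta>0$ fixed, this gives information only when $k=O(m/\ln m)$. Our results show how far it can be improved. Under the hypothesis of \cite{BG}, the strong rank remains $m-O(\ln m)$ up to $n=(1-\eps)\sqrt{\rho(1-\rho)}\,(m/\e)^{3/2}$, and the constant $\sqrt{\rho(1-\rho)}$ cannot be increased.

For square matrices much more is now known. An exponential bound for random signs was obtained in \cite{KKS}, and sharp results for identically distributed discrete entries in \cite{Ti,JSS,HSW}. Under a bound on the atoms alone, exponential estimates hold for the singularity probability \cite{BVW,HKS} and for the corank \cite{Po}. Such estimates cannot simply be summed over sets of columns. Indeed, $k$ given columns may be dependent with probability $\e^{-O(m)}$, whereas $\binom nk$ is superexponential when $k$ is of order $m$ and $n/m\to\infty$.

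The closest earlier work is that of Ferber, Sah, Sawhney and Zhu \cite{FSSZ}. For uniform $\pm1$ entries and $k=\alpha m$, with $\alpha<1$ fixed, they locate the threshold at $n=m^{1+1/(2\alpha)+o(1)}$ and ask for its value within a factor $1+o(1)$. This value is contained in the case $p\equiv\frac12$ of Proposition~\ref{prop2}, because the dependencies we construct have coefficients of sum zero and so survive an affine change of the entries. Our main concern is the inhomogeneous case, where there is no common scale or lattice on which to count kernel vectors. We encode the coordinates of a real kernel vector one after the other by nonzero integers, in such a way that each integer $z$ adds almost $2\pi\sigma^2z^2$ to the inverse square of a concentration probability. The problem is then reduced to a sum over integer vectors.

Several tools are borrowed. The comparison of a row with a vector whose characteristic function is positive, and the exchange of one for the other, come from \cite{Ha,KKS,BVW}. Growth of sumsets is used in the spirit of \cite{NV}. Lemma~\ref{lem:RS} is the inequality of Regev and Stephens-Davidowitz \cite{RS}, which Price \cite{Pr} carried over to walks on finite abelian groups. The laws $\nu_q$ are known to be asymptotically extremal for the concentration of a single sum \cite{Ku}. As in \cite{FSSZ}, dependencies are produced by the second moment method.

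\section{Proof}

Throughout, $m$ is large. The constants $C,c>0$ may depend on the profile and on the fixed parameters, but not on $m,n,k$ or on the laws of the entries. We use the Kolmogorov--Rogozin inequality \cite{Ro} in the following form: a sum of $k$ independent real variables with atoms at most $1-\kappa$ has atoms at most $C/\sqrt{\kappa k}$.

We start with two lemmas which are proved in the appendix. The first one replaces the Bernoulli decomposition. Call a law $q$-\emph{extreme} if it is the image of $\nu_q$ under an injective map into $\R$.

\begin{lem}\label{lem:extreme}
Let $\mathcal B$ be a Borel set of matrices. The supremum of $\P(A\in\mathcal B)$ under \emph{(H)} is unchanged if each $a_{ij}$ is required to have a $p(i/m,j/n)$-extreme law.
\end{lem}

\begin{lem}\label{lem:gamma}
The function $\gamma$ is positive and continuous on $]0,1]$, and $\gamma(1)=\e^{-3/2}\sigma_*$.
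\end{lem}

Both lemmas also hold for step profiles, that is, functions with values in $]0,1[$ which are constant on each square $]\frac{a-1}d,\frac ad]\times\,]\frac{b-1}d,\frac bd]$, $1\le a,b\le d$. It is enough to treat these. Indeed, let $p^-\le p\le p^+$ be the step profiles given by the infimum and the supremum of $p$ on each square. As $d\to\infty$, $\sigma(p^\pm)/\sigma(p)\to1$ uniformly, so $\gamma$ changes by a factor tending to $1$ uniformly on $[\alpha_0,1]$. We use $p^+$ for the bounds and $p^-$ for the examples.

From now on $p$ is a step profile and the laws of the entries are extreme. The rows fall into $d$ groups, indexed by $a$, whose sizes differ from $m/d$ by at most $1$. The columns likewise fall into $d$ groups, indexed by $b$. Let $\sigma_{aj}$ be the value of $\sigma$ on row group $a$ and column $j$. For an integer vector $z$ indexed by some of the columns, we set
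$$Q_a(z)=2\pi\sum_j\sigma_{aj}^2z_j^2,\qquad Q(z)=\prod_{a=1}^dQ_a(z)^{1/d}.$$
All these quantities are comparable to the squared Euclidean norm $|z|^2$.

By a \emph{walk} in a real vector space $E$ we mean a finite sum $S=\sum_iN_ix_i$, where $x_i\in E$, the $N_i$ are independent, and $N_i$ is the difference of two independent Poisson variables of mean $w_i/2>0$. The function $F(x)=\P(S=x)$ is positive exactly on the group $G$ generated by the $x_i$. Identifying $G$ with a power of $\Z$, we have for $x\in G$
\begin{equation}\label{fourier}
F(x)=\int\cos\langle x,\theta\rangle\,\Phi(\theta)\,d\theta,\qquad
\Phi(\theta)=\exp\Big(-\sum_iw_i(1-\cos\langle x_i,\theta\rangle)\Big),
\end{equation}
where $d\theta$ is the normalized Haar measure of the dual torus. Thus $\psi(x)=\ln(F(0)/F(x))$ is an even function from $E$ to $[0,\infty]$. The next lemma is also proved in the appendix.

\begin{lem}\label{lem:RS}
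For $x,y\in G$ we have $\psi(x+y)+\psi(x-y)\le2\psi(x)+2\psi(y)$.
\end{lem}

In particular the second differences of $s\mapsto\psi(x+sy)$ are at most $2\psi(y)$. Since $\psi(x)-\psi(x\pm y)\le\psi(x)$, summing twice gives
\begin{equation}\label{line}
\psi(x+sy)\le(|s|+1)\big(\psi(x)+|s|\psi(y)\big),\qquad s\in\Z.
\end{equation}

Our first ingredient describes the finite sets $B_\eta=\{x:\psi(x)\le\eta\}$. Either they are very small, or they look like the level sets of a Gaussian on $\Z$.

\begin{lem}\label{lem:structure}
For every $\eps\in\,]0,1[$ there is $\eta_0>0$ such that, for every walk and every $\eta\in\,]0,\eta_0]$, one of the following holds:
\\
1. $|B_\eta\setminus\{0\}|\le\eps\sqrt\eta/F(0)$;
\\
2. there is $g\ne0$ such that $B_\eta\subset\Z g$, and $\psi(zg)\ge(1-\eps)\pi F(0)^2z^2$ whenever $zg\in B_\eta$.
\end{lem}

\begin{proof}
Take integers $l\ge8/\eps$ and $h\ge4l/\eps$, and put $\eta'=l^2\eta$. We may assume that $B_{\eta'}\neq\{0\}$. Order $G$ lexicographically. Let $y$ be the largest element of $B_{\eta'}$, and $G'$ the group generated by $B_{\eta'}$. Let $\Omega$ be the ball of radius $3h$ about $0$ in the Cayley graph of $G'/\Z y$ generated by the image of $B_{\eta'}$.

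By Lemma~\ref{lem:RS}, every class in $\Omega$ contains an $x$ with $\psi(x)\le C_h\eta'$. By (\ref{line}), $S$ lies in this class with probability at least
$$F(0)\sum_{s\in\Z}\e^{-(|s|+1)(|s|+C_h)\eta'}\ge\Big(1-\frac\eps4\Big)F(0)\sqrt{\pi/\eta'},$$
provided $\eta_0$ is small. Since the classes are disjoint,
\begin{equation}\label{ball}
|\Omega|\le\frac{\sqrt{\eta'/\pi}}{(1-\eps/4)F(0)}.
\end{equation}

Suppose that $\Omega\ne G'/\Z y$. There are then vertices at distances $0,3,\dots,3(h-1)$ from $0$, and the unit balls about them are disjoint subsets of $\Omega$. The positive elements of $B_{\eta'}$ are distinct modulo $y$, so each of these balls has at least $\frac12|B_{\eta'}\setminus\{0\}|$ elements. Hence $|B_\eta\setminus\{0\}|\le2|\Omega|/h$, and the first alternative follows from (\ref{ball}).

Suppose now that $\Omega=G'/\Z y$. Then $G'$ has rank one, so $G'=\Z g$ with $y=|\Omega|g$. Let $x=zg\in B_\eta\setminus\{0\}$. We have $\psi(x)>0$, since otherwise all the multiples of $x$ would lie in $B_\eta$. The integer $s=\lfloor\sqrt{\eta'/\psi(x)}\rfloor-1$ is at least $(1-2/l)\sqrt{\eta'/\psi(x)}$, and $sx\in B_{\eta'}$ by (\ref{line}). The maximality of $y$ gives $s|z|\le|\Omega|$. Together with (\ref{ball}) this yields $\psi(x)\ge(1-\eps/4)^4\pi F(0)^2z^2$.
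\end{proof}

We now attach a walk to each entry. Let $X$ have a $q$-extreme law, with atoms $x_i$ of masses $\pi_i$. For each pair $f=\{i,i'\}$, $i<i'$, put $c_f=x_i-x_{i'}$ and $w_f=\pi_i\pi_{i'}$, so that $\sum_fw_f\le\frac12$. The \emph{companion} of $X$ is the real walk $Y=\sum_fN_fc_f$ with these weights. It has three properties.

First, there is $\kappa=\kappa(q)>0$ such that $\P(Y=c_f)\ge\kappa$ for all $f$. In particular the largest atom of $Y$, which is at $0$, is at most $1-\kappa$.

Second, $\sum_fw_fc_f^2$ is the variance of $X$. The minimality of $\sigma^2(q)$ therefore gives
\begin{equation}\label{variance}
\sum_fw_f(c_f\xi)^2\ge\sigma^2(q)\quad\mbox{if $\xi\ne0$ and all the $c_f\xi$ are integers.}
\end{equation}

Third, for any character $\chi$ of the discrete group generated by the $x_i$,
\begin{equation}\label{dominate}
|\E\chi(X)|\le\exp\Big(-\frac{1-|\E\chi(X)|^2}2\Big)=\E\chi(Y).
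\end{equation}

The second ingredient measures how much concentration is lost when a new term is added to a walk.

\begin{lem}\label{lem:code}
Let $q,\eps\in\,]0,1[$. There is $u_0\in\,]0,\kappa[$ with the following property. Let $S$ be a walk in $E$, let $Y$ be an independent companion of a $q$-extreme law, and put $\lambda(x)=1-\P(S+Yx=0)/F(0)$. Then there is an injective map $\iota$ from $\{x\in E\setminus\{0\}:\lambda(x)\le u_0\}$ to $\Z^*$ such that
$$\lambda(x)\ge(1+\eps)^{-2}\pi\sigma^2(q)F(0)^2\,\iota(x)^2.$$
\end{lem}

\begin{proof}
It suffices to show that, for $0<u\le u_0$,
\begin{equation}\label{count}
|\{x\ne0:\lambda(x)\le u\}|\le\frac{2(1+\eps)\sqrt{u/\pi}}{\sigma(q)F(0)}.
\end{equation}
Indeed $\lambda$ is even, so we can then list the pairs $\pm x$ by increasing value of $\lambda$ and send the $i$-th pair to $\pm i$.

Let $l$ be a large integer, depending on $\eps$, and let $\lambda(x)\le u$. Since $\lambda(x)=\E(1-\e^{-\psi(Yx)})$, we have $\psi(c_fx)\le2u/\kappa$ for all $f$, provided $u_0\le\kappa/2$. By (\ref{line}), both $c_fx$ and $lc_fx$ belong to $B_\eta$, where $\eta=2l(l+1)u/\kappa$.

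Put $D(\theta)=\sum_fw_f(1-\cos\langle c_fx,\theta\rangle)$. Using $1-\e^{-D}\ge D/(1+D)$, we get
$$\sum_fw_f(1-\cos\langle lc_fx,\theta\rangle)\le\min(l^2D(\theta),1)\le(l^2+1)(1-\e^{-D(\theta)}).$$
We integrate against $\Phi(\theta)d\theta/F(0)$. By (\ref{fourier}), the left side becomes $\sum_fw_f(1-\e^{-\psi(lc_fx)})$ and the right side becomes $(l^2+1)\lambda(x)$. Hence
\begin{equation}\label{dilate}
\sum_fw_f\psi(lc_fx)\le(1+\eta)(l^2+1)u.
\end{equation}

Apply Lemma~\ref{lem:structure} with a parameter $\eps'$ small in terms of $q,\eps,l$, and then take $u_0$ small. In the first alternative, (\ref{count}) holds because $x\mapsto c_fx$ is injective. In the second one, $x=\xi g$ for a real $\xi$ such that all the $c_f\xi$ are integers. These $\xi$ form a cyclic group $\Z\xi_0$, which we may assume nontrivial. For $x=z\xi_0g$, (\ref{variance}) shows that the left side of (\ref{dilate}) is at least $(1-\eps')\pi F(0)^2l^2\sigma^2(q)z^2$. Thus $|z|$ is at most half the right side of (\ref{count}).
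\end{proof}

A \emph{circuit} is a minimal linearly dependent set of columns. Fix $k\le m$ columns, and let $X_1,\dots,X_m\in\R^k$ be the rows of the corresponding submatrix. These columns form a circuit if and only if $\mathcal X=\Span\{X_1,\dots,X_m\}$ is a hyperplane containing no coordinate vector $e_j$. We call such a hyperplane \emph{full}. If $\mathcal V$ is a family of hyperplanes with $\P(X_i\in V)\le R$ for all $i$ and all $V\in\mathcal V$, then, by choosing $k-1$ rows which span $\mathcal X$,
\begin{equation}\label{trivial}
\P(\mathcal X\in\mathcal V)\le\binom m{k-1}R^{m-k+1}.
\end{equation}
Our main estimate is the following refinement of (\ref{trivial}).

\begin{lem}\label{lem:circuit}
Let $\alpha_1,\eps\in\,]0,1[$. There are $C_0,c_0>0$ with the following property. Let $m$ be large, $\alpha_1m\le k\le m$, $0<T\le c_0m$ and $M=\max(k,m-C_0\ln m)$. Then the probability that $A$ has a circuit of size $k$ is at most
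\begin{equation}\label{main}
\e^{3\eps m}\,(k\e^T)^{M-m+C_0\ln m}\Big(\frac n{n_*(M,k)}\Big)^k+\binom nk(m\e^{-T})^{m-k+1}.
\end{equation}
\end{lem}

\begin{proof}
Fix $k$ columns and number them $1,\dots,k$. Take $\kappa$ and $u_0$ valid for all the values of $p$, and put $\tau=k^{-2}$.

\smallskip\noindent\emph{Step 1: choice of rows.}
Let $Y_i\in\R^k$ have as coordinates independent companions of the coordinates of $X_i$. Let $V=v^\perp$ be a full hyperplane. Fourier inversion on the group generated by the possible values of the $a_{ij}v_j$, together with (\ref{dominate}), gives $\P(X_i\in V)\le\P(Y_i\in V)$.

In each row group $a$, choose a row maximizing $\P(Y_i\in V)$. Call $Y^a$ the corresponding vector and $R_a$ the maximum. Let $R=R_{a_*}=\max_aR_a$. The Kolmogorov--Rogozin inequality gives $R\le C/\sqrt k$. By (\ref{trivial}), the hyperplanes with $R<\e^{-T}$ account for the second term of (\ref{main}), so we assume that $R\ge\e^{-T}$.

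Call $a$ \emph{active} if $R_a\ge R/k$, and put
$$\rho_a=\max(R_a,R/k),\qquad\rho=\prod_a\rho_a^{1/d}\in[R/k,R].$$
The \emph{type} of $V$ consists of the chosen rows, the index $a_*$ and the set of active indices. There are at most $Cm^d$ types. We fix one until the end of Step 5.

\smallskip\noindent\emph{Step 2: exploration of $V$.}
We view $\R^j$ as the span of $e_1,\dots,e_j$. Let $P^a_j$ be the law of the projection of $Y^a$ on $\R^j$. Since a walk has its largest atom at $0$, $P_j^a(V)$ is nonincreasing in $j$, from $P^a_0(V)=1$ to $P^a_k(V)=R_a$. A subspace $W\subset V\cap\R^j$ is $j$-\emph{saturated} if $P^a_j(W)\ge(1-\tau)P_j^a(V)$ for all active $a$.

For a subspace $W\subset\R^{j-1}$ and $x\in\R^{j-1}/W$, put $W[x]=W+\R(e_j-x)$. The image in $\R^{j-1}/W$ of the first $j-1$ coordinates of $Y^a$ is a walk. Apply Lemma~\ref{lem:code} to this walk and to the $j$-th coordinate of $Y^a$. We get functions $\lambda^a$ and $\iota^a$, with $F(0)=P^a_{j-1}(W)$ and
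$$P_j^a(W[x])=(1-\lambda^a(x))P^a_{j-1}(W).$$
Call $x$ \emph{admissible} if $x\ne0$ and $\lambda^a(x)\le u_0$ for all active $a$. For inactive $a$ we redefine $\iota^a=\iota^{a_*}$. These objects depend on $j$, $W$ and the type, but not otherwise on $V$.

Starting from $W_0=\{0\}$, we build $j$-saturated spaces $W_j$ by a random procedure, independent of $A$. If some admissible $x$ makes $W_{j-1}[x]$ a $j$-saturated subspace of $V$, we pick one such $x=x_j$ by a fixed rule and set $W_j=W_{j-1}[x_j]$. The step $j$ is then \emph{regular}. Otherwise we start from $U=W_{j-1}$. As long as $U$ is not $j$-saturated, we take the first active $a$ for which the condition fails, draw $y$ from $P_j^a$ conditioned on $V\setminus U$, and replace $U$ by $U+\R y$. The final $U$ is $W_j$. Each draw raises the dimension by one, and is conditioned on an event of probability at least $\tau R_a\ge R/k^3$.

Let $I$ be the set of irregular steps and $D$ the total number of draws. Since $\dim W_k=k-|I|+D\le k-1$, we have $D<|I|$.

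\smallskip\noindent\emph{Step 3: two estimates on the exploration.}
Consider an irregular step $j$ with at most one draw. If $W_j\subset\R^{j-1}$, then $P_j^a(W_j)\le(1-\kappa)P_{j-1}^a(V)$ for all $a$. Otherwise $W_j=W_{j-1}[x]$ for some $x$, and $x\ne0$ because $e_j\notin V$. As the step is irregular, $\lambda^a(x)>u_0$ for some active $a$. In both cases saturation gives, for some active $a$,
$$P_j^a(V)\le\frac{1-u_0}{1-\tau}P^a_{j-1}(V)\le\e^{-u_0/2}P_{j-1}^a(V).$$
This can happen at most $(2d/u_0)\ln(k/R)$ times. Since $D<|I|$, at least half of the irregular steps have at most one draw. Recalling that $R\le C/\sqrt k$, we obtain
\begin{equation}\label{irregular}
|I|\le C\ln(1/R)\le C\ln(1/\rho).
\end{equation}
We choose $c_0$ so small that the first inequality forces $|I|\le k/2$.

The \emph{history} $h$ of the exploration is the list of the $x_j$ at the regular steps and of the pairs $(a,y)$ drawn at each irregular step. Put
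$$Q_a(h)=2\pi\sum_{j\notin I}\sigma_{aj}^2\,\iota^a(x_j)^2,\qquad Q(h)=\prod_aQ_a(h)^{1/d}.$$
Fix an active $a$ and write $f_j=P_j^a(W_j)$. At a regular step, Lemma~\ref{lem:code} gives
$$f_j^{-2}\ge(1+2\lambda^a(x_j))f_{j-1}^{-2}\ge f_{j-1}^{-2}+2\pi(1+\eps)^{-2}\sigma_{aj}^2\,\iota^a(x_j)^2.$$
At an irregular step, $f_j\le P^a_{j-1}(V)\le f_{j-1}/(1-\tau)$. Therefore $f_k^{-2}\ge(1-\tau)^{2k}(1+\eps)^{-2}Q_a(h)$. As $\rho_a=R_a\le f_k/(1-\tau)$, we get $\rho_a\le(1+2\eps)Q_a(h)^{-1/2}$. The same bound holds for inactive $a$, because then $\rho_a=R/k$ and $Q_a(h)\le CQ_{a_*}(h)$. Thus
\begin{equation}\label{energy}
\rho\le(1+2\eps)\,Q(h)^{-1/2}.
\end{equation}

\smallskip\noindent\emph{Step 4: sum over histories.}
We now forget $V$, and allow in a history any admissible $x_j$ and any atoms $y$ of the laws $P_j^a$. A history still determines the spaces $W_j$. Let $\omega(h)$ be the product of the numbers $P_j^a(\{y\})$ over its draws. Its \emph{pattern} consists of $I$, the number of draws at each step of $I$, and the index $a$ of each draw. There are at most $(4dk)^i$ patterns with $D<|I|=i$.

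Let $\zeta_1,\dots,\zeta_d>0$, $t_a=2\pi\zeta_a\sigma_{aj}^2$ and $t=\sum_at_a$. By convexity and the injectivity of the $\iota^a$, whatever the space $W_{j-1}$ is,
$$\sum_{x\ {\rm admissible}}\e^{-\sum_at_a\iota^a(x)^2}\le\sum_a\frac{t_a}t\sum_{x\ {\rm admissible}}\e^{-t\iota^a(x)^2}\le\sum_{z\in\Z^*}\e^{-tz^2}.$$
Fix a pattern with $|I|\le k/2$, and sum over its histories from the last step to the first. Each draw contributes a factor at most $1$, so
$$\sum_h\omega(h)\,\e^{-\sum_a\zeta_aQ_a(h)}\le\sum_{z\in(\Z^*)^{I^c}}\e^{-\sum_a\zeta_aQ_a(z)}.$$
Put $N=M+2d+2$. Integrating against $\prod_a\zeta_a^{(N-|I|)/(2d)-1}d\zeta_a$ gives the first inequality in
\begin{equation}\label{histories}
\sum_h\omega(h)Q(h)^{-\frac{N-|I|}2}\le\sum_{z\in(\Z^*)^{I^c}}Q(z)^{-\frac{N-|I|}2}\le(C\sqrt k)^{|I|}\sum_{z\in(\Z^*)^k}Q(z)^{-\frac N2}.
\end{equation}
For the second one, we restore the coordinates of $I$ one at a time. If $z$ has $k'\ge k/2$ coordinates, all nonzero, there are at least $c\sqrt{Q(z)/k}$ nonzero integers of modulus at most $|z|/\sqrt{k'}$. Appending any of them multiplies $Q(z)$ by at most $1+C/k$. Since $N\le Ck$, each added coordinate raises the exponent of $1/Q$ by $\frac12$ at the price of a factor $C\sqrt k$.

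\smallskip\noindent\emph{Step 5: sum over hyperplanes.}
Let $h$ be a possible history of the exploration of $V$. Its probability is at most $\omega(h)(k^3/R)^D$. If $\mathcal X=V$, there is a set $J$ of $|I|-1-D$ rows such that the space $\mathcal X_{h,J}=W_k+\Span\{X_i:i\in J\}$ equals $V$, and the other rows lie in $V$. For a given $J$, these two events are independent and the second has probability at most $(k/R)^{|J|}\rho^{m-d}$. Averaging over the exploration, we get
$$\P(\mathcal X=V)\le\sum_h\omega(h)\,m^{3|I|}\rho^{m-d-|I|}\sum_J\P(\mathcal X_{h,J}=V),$$
where $h$ runs over the possible histories for $V$.

Write $\Lambda=(k\e^T)^{M-m+C_0\ln m}$. By (\ref{irregular}) and $\rho\ge\e^{-T}/k$, for $C_0$ large enough,
$$m^{3|I|}\rho^{m-d}\le m^{-4|I|}\rho^{\,m-C_0\ln m+2d+2}\le m^{-4|I|}\Lambda\,\rho^N.$$
With (\ref{energy}), the factor $m^{3|I|}\rho^{m-d-|I|}$ is therefore at most
$$m^{-4|I|}\Lambda(1+2\eps)^NQ(h)^{-(N-|I|)/2},$$
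which no longer depends on $V$. For each $h$ we have $\sum_J\sum_V\P(\mathcal X_{h,J}=V)\le m^{|I|}$. We apply (\ref{histories}) and sum over the patterns, noting that $\sum_{i\ge0}(m^{-3}\cdot4dk\cdot C\sqrt k)^i\le2$. Summing also over the types, we find that $\mathcal X$ is a full hyperplane with $R\ge\e^{-T}$ with probability at most
\begin{equation}\label{reduction}
Cm^d\Lambda(1+2\eps)^N\sum_{z\in(\Z^*)^k}Q(z)^{-N/2}.
\end{equation}

\smallskip\noindent\emph{Step 6: sum over integer vectors.}
When we sum (\ref{reduction}) over the sets of $k$ columns, $z$ runs over the vectors of $\Z^n$ with $k$ nonzero coordinates. We sort them into classes according to the number $k_b$ of nonzero coordinates and the sum $S_b$ of their squares in each column group $b$. Fix a nonempty class. For $k_b>0$, let $\mu_b$ be the common marginal of the uniform law on $\{z\in(\Z^*)^{k_b}:|z|^2=S_b\}$. Define $\mu\in\mathcal M$ to be $d\,k_b\mu_b/k$ on the $b$-th interval, and $0$ there if $k_b=0$.

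On the class we have $Q(z)=k\e^{L(\mu)}$. Let $n_b\le n/d+1$ be the size of the group $b$, and $H_b$ the Shannon entropy of $\mu_b$. By subadditivity of the entropy, the class has at most
$$\prod_{b:\,k_b>0}(\e n_b/k_b)^{k_b}\e^{k_bH_b}\le\e^d(\e n/k)^k\e^{kH(\mu)}$$
elements. By (\ref{nstar}), the sum of $Q(z)^{-M/2}$ over the class is at most $\e^d(n/n_*(M,k))^k$. The remaining factor is $Q(z)^{-d-1}\le C(\sum_bS_b)^{-d-1}$, whose sum over the classes is at most $Ck^d$. This gives the first term of (\ref{main}).
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop2}, part 1.}
We must exclude circuits of every size $k'\le k$. We have $n\le m^B$ with $B=2+1/(2\alpha_0)$. Put $\alpha_1=1/(8B)$.

For $k'\le\alpha_1m$ we use (\ref{trivial}) with $R=\min(\max p,C/\sqrt{k'})$. The sizes below any fixed $k_0$ contribute at most $\e^{-cm}$. For $k_0\le k'\le\alpha_1m$, with $k_0$ large, the logarithm of the expected number of circuits is at most
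$$Bk'\ln m-\frac m4\ln k'+Cm.$$
This is convex in $k'$ and at most $-m$ at both ends of the interval, hence throughout.

For $\alpha_1m\le k'\le k$ we use Lemma~\ref{lem:circuit}, with a small $\eps'$ in place of $\eps$ and with $T=c_0m$. If the constant $C$ in the condition $k\le m-C\ln m$ is large, the second term of (\ref{main}) is at most $\e^{-m}$, and $M=m-C_0\ln m$. We claim that, uniformly in $k'$,
$$n_*(M,k')=(1+o(1))\,n_*(m,k')\ge(1-o(1))\,n_*(m,k).$$
The equality follows from the uniform continuity of $\ln\gamma$ on $[\alpha_1,1]$. For the inequality, note that the derivative of $(1+\frac m{2x})\ln x$ is at most $-\frac{\ln m}{4m}$ on $[\alpha_1m,m]$. If $k-k'\le m/\sqrt{\ln m}$ we use uniform continuity again, and otherwise $n_*(m,k')/n_*(m,k)\to\infty$. The first term of (\ref{main}) is thus at most $\e^{3\eps'm}(1-\eps/2)^{\alpha_1m}$, which is exponentially small if $\eps'$ is small enough.
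\qed

\medskip
\noindent{\bf Proof of Proposition~\ref{prop2}, part 2.}
Let $a_{ij}$ have law $\nu_{p(i/m,j/n)}$. By discarding columns, we may assume that the column groups have equal sizes and that $n=(1+\eps+o(1))n_*(m,k)$. Then $ck^{3/2}\le n\le k^C$. Arguing along subsequences, we may also assume that $k/m\to\alpha$.

Choose $\mu\in\mathcal M$ with $\exp(L(\mu)/(2\alpha)-H(\mu)-1)<(1+\eps/2)\gamma(\alpha)$. Averaging $\mu$ over each of the $d$ intervals preserves $L$ and does not decrease $H$, so we take $\mu(t,l)=\mu_{b,l}$ on the $b$-th interval. After a small perturbation, $\mu_{1,1}>0$. Let $\mathcal Z$ be the set of $z\in\Z^n$ having exactly $\lfloor k\mu_{b,l}/d\rfloor$ coordinates equal to $l$ in the group $b$, for all $b$ and all $l\in\Z^*$. These vectors have bounded coordinates, at most $k$ of which are nonzero. It suffices to show that the number $\mathcal N$ of $z\in\mathcal Z$ with $Az=0$ is positive with probability tending to $1$.

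Let $X$ be a row of $A$ in the group $a$, and let $\varphi_j$ be the characteristic function of its $j$-th entry after centering. In each column group the values $l$ and $-l$ occur equally often in $z$. Hence $X\cdot z$ has mean zero, and its characteristic function $\Psi(\theta)=\prod_j\varphi_j(z_j\theta)$ is real, even, and the same for all $z\in\mathcal Z$. Each $\nu_q$ charges $0$ and $1$, so $|\varphi_j(\theta)|\le\e^{-c\theta^2}$ on $[-\pi,\pi]$. As $\mu_{1,1}>0$, we have $|\Psi(\theta)|\le\e^{-ck\theta^2}$ there. Fourier inversion and a Taylor expansion at $0$ give
$$P_a:=\P(X\cdot z=0)=(1+o(1))\,Q_a(z)^{-1/2}.$$
Thus $P:=\P(Az=0)=\e^{o(k)}(k\e^{L(\mu)})^{-m/2}$. Stirling's formula gives $|\mathcal Z|=(\e n/k)^k\e^{kH(\mu)+o(k)}$. By the choice of $\mu$,
\begin{equation}\label{firstmoment}
\E\mathcal N=|\mathcal Z|P\ge\e^{ck}.
\end{equation}

Fix $z\in\mathcal Z$, let $z'$ be uniform in $\mathcal Z$, and put $\Gamma(z')=\P(Az=Az'=0)/P^2$. By Chebyshev's inequality, it is enough to prove that the mean of $\Gamma$ is at most $1+o(1)$. Let $\ell$ be the size of the intersection of the two supports, and let $\Theta=\sum_b|\sum_{j\in{\rm group}\ b}z_jz_j'|$, so that $\Theta\le C\ell$. For $i\ge1$,
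\begin{equation}\label{overlap}
\P(\ell\ge i)\le\binom ki\Big(\frac{dk}n\Big)^i\le\Big(\frac{C\sqrt k}i\Big)^i.
\end{equation}

Let $\delta=\mu_{1,1}/(4d)$. We first show that
\begin{equation}\label{correlation}
\Gamma(z')\le\exp\big(C(\Theta^2+\ell)/k\big)\qquad\mbox{if }\ell\le\delta k.
\end{equation}
This is clear for $\ell=0$. For $1\le\ell\le\delta k$, each of the two vectors has at least $\delta k$ coordinates equal to $1$ outside the support of the other. Put $w^2=\theta^2+\theta'^2$. Both $\prod_j\varphi_j(z_j\theta+z_j'\theta')$ and $\Psi(\theta)\Psi(\theta')$ then have modulus at most $\e^{-ckw^2}$ on $[-\pi,\pi]^2$. On a small fixed square centered at $0$, their quotient is $\e^\Delta$, where only the common support contributes to $\Delta$, and
$$\Delta=b_1\theta\theta'+b_2\theta^2\theta'+b_3\theta\theta'^2+O(\ell w^4),\qquad|b_1|\le C\Theta,\quad|b_2|,|b_3|\le C\ell.$$
Since $\Psi$ is even, the three monomials have integral zero against $\Psi(\theta)\Psi(\theta')$ on this square. As $|\e^\Delta-1-\Delta|\le|\Delta|^2\max(1,|\e^\Delta|)$, we obtain
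\begin{align*}
|\P(X\cdot z=X\cdot z'=0)-P_a^2|
&\le C\!\int_{\R^2}\big((\Theta^2+\ell)w^4+\ell^2w^6\big)\e^{-ckw^2}d\theta\,d\theta'+C\e^{-ck}\\
&\le C(\Theta^2+\ell)/k^3.
\end{align*}
Dividing by $P_a^2\ge c/k$ and multiplying over the rows proves (\ref{correlation}). We now distinguish three ranges of $\ell$.

\smallskip\noindent\emph{(i) $\ell\le k^{0.55}$.}
If $\Theta\le k^{0.4}$, then $\Gamma\le1+o(1)$. In any case $\Gamma\le\exp(Ck^{0.1})$. Given the $|z_j'|$, the signs of $z'$ are independent uniform signs conditioned on an event of probability at least $k^{-C}$. By Hoeffding's inequality, $\P(\ell\le k^{0.55},\,\Theta>k^{0.4})\le k^C\exp(-ck^{0.25})$. This range contributes at most $1+o(1)$.

\smallskip\noindent\emph{(ii) $k^{0.55}<\ell\le\delta k$.}
Here $\Gamma\le\e^{C\ell}$. By (\ref{overlap}), this range contributes at most $\sum_{i>k^{0.55}}(Ck^{-0.05})^i=o(1)$.

\smallskip\noindent\emph{(iii) $\ell>\delta k$.}
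By (\ref{overlap}), this range has probability at most $\e^{-ck\ln k}$. Put $s=\lceil k/\ln^2k\rceil$. Take a maximal family of disjoint pairs $\{j,j'\}$ such that $(z_j,z_j')$ and $(z_{j'},z_{j'}')$ are linearly independent.

If it has at least $s$ pairs, then two fixed independent vectors each occur as $(z_j,z'_j)$ on a set of at least $cs$ indices. Given the other entries of $X$, the equations $X\cdot z=X\cdot z'=0$ prescribe the sums of the entries over these two sets. By the Kolmogorov--Rogozin inequality, they hold with probability at most $C/s$. Thus $\Gamma\le(C\ln^2k)^m$, and these $z'$ contribute $o(1)$.

Otherwise, outside a set of $2s$ indices, $z'$ is a multiple of $z$ by a number from a fixed finite set. There are at most $C(Cn)^{2s}=\e^{o(k)}$ such $z'$, and $\Gamma\le1/P$ for each. By (\ref{firstmoment}) they contribute at most $\e^{o(k)}/(|\mathcal Z|P)=o(1)$.
\qed

\medskip
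\noindent{\bf Proof of Proposition~\ref{prop1}.}
By Lemma~\ref{lem:gamma}, if $k\le m$ and $m-k=(b+o(1))m/\ln m$ with $b\ge0$, then
\begin{equation}\label{edge}
n_*(m,k)=(\e^{b/2}+o(1))\,n_c.
\end{equation}
Part 2 follows from Proposition~\ref{prop2}, taking $b$ slightly larger and slightly smaller than $2\ln\beta$.

We turn to part 1. By (\ref{edge}) with $b=0$ and Proposition~\ref{prop2}, there is $C_1$ such that, with probability at least $1-\e^{-cm}$, no circuit has size at most $m-C_1\ln m$. This settles the case $n\ge m^{9/8}$.

Let $n<m^{9/8}$ and $m-C_1\ln m<k\le m$, and put $r=m-k+1$. Apply Lemma~\ref{lem:circuit} with $T=c_1m$, where $c_1>0$ is so small that $(k\e^T)^{C_0\ln m}\le m^{m/8}$. Since $n/n_*(M,k)\le Cm^{-3/8}$, the first term of (\ref{main}) is at most $m^{-m/8}$. Since $\binom nk\le\binom nmm^r$, the second one is at most
$$\binom nm\e^{-c_1mr/2}\le\exp\big(m\,\phi(n/m)-c_1mr/2\big),\qquad\phi(x)=x\ln x-(x-1)\ln(x-1).$$
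The function $\phi$ tends to $0$ at $1$ and is at most $1+\ln x$. Hence $\phi(x)\le\frac{c_1}4\max(1,C_2\ln x)$ on $[1,\infty[$ for some $C_2$. The circuits with $r\ge\max(1,C_2\ln(n/m))$ therefore have total probability at most $\e^{-cm}$. In their absence, $m-\sr(A)\le C_2\ln(n/m)$.
\qed

\section{Appendix}

We prove here Lemmas~\ref{lem:extreme}, \ref{lem:gamma} and \ref{lem:RS}. Let us first justify the minimality of $\sigma^2(q)$. For a real $x$, the quantity $\E(X-x)^2$ is minimized, among integer valued $X$ with atoms at most $q$, by filling the integers in the order of their distance to $x$. The resulting law is a translate of $\nu_q$ or of its mirror image. Hence $\E(X-x)^2\ge\sigma^2(q)$ for all such $X$ and all $x$.

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:extreme}.}
We replace the entries one at a time. Let $q=p(i/m,j/n)$ and $K=\lfloor1/q\rfloor$. Let $f(x)$ be the probability that $A\in\mathcal B$ when $a_{ij}$ is set equal to $x$. Put $f_l=\sup\{u\ge0:|\{f>u\}|\ge l\}$, with $\sup\emptyset=0$. Then
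$$\E f(a_{ij})\le\int_0^1\min\big(1,q\,|\{f>u\}|\big)\,du=q(f_1+\dots+f_K)+(1-Kq)f_{K+1}.$$
For any $\delta>0$, we can choose successively distinct points $x_1,\dots,x_{K+1}$ with $f(x_l)\ge f_l-\delta$. Giving them the masses $q,\dots,q,1-Kq$ defines a $q$-extreme law, for which $\P(A\in\mathcal B)$ decreases by at most $\delta$.
\qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:gamma}.}
Write $\mu(t,z)=u(t)\mu_t(z)$, where $\mu_t$ is a law on $\Z^*$ with second moment $v(t)\ge1$. By Gibbs' inequality, the entropy of $\mu_t$ is at most
$$\frac12+\ln\sum_{z\ne0}\e^{-z^2/(2v(t))}\le\frac12\ln(2\pi\e\,v(t)).$$
Put $w=(uv)^{1/3}$, so that $\sqrt v/u=(w/u)^{3/2}$ where $u>0$. Jensen's inequality gives
$$H(\mu)\le\frac12\ln(2\pi\e)+\frac32\int u\ln\frac wu\le\frac12\ln(2\pi\e)+\frac32\ln\int w.$$
On the other hand, $L(\mu)=\ln(2\pi)+\int\ln(\int\sigma^2w^3dt)\,ds$. Using the density $w/\!\int w$ in (\ref{sigmastar}), we get $\frac12L(\mu)-H(\mu)-1\ge\ln\sigma_*-\frac32$.

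Conversely, by approximation, the infimum in (\ref{sigmastar}) may be restricted to positive step densities $u$. For such a $u$, take $\mu_t(z)$ proportional to $\exp(-z^2/(2Nu(t)^2))$ on $0<|z|\le N$. As $N\to\infty$ we have $v\sim Nu^2$ and $w\sim N^{1/3}u$, and both bounds on the entropy become asymptotic equalities. Hence $\gamma(1)=\e^{-3/2}\sigma_*$.

Since $L$ is bounded below on $\mathcal M$, it follows that $\ln\gamma$ is finite on $]0,1]$. As a function of $1/\alpha\in[1,\infty[$ it is an infimum of affine functions. It is therefore concave and upper semicontinuous, and so continuous.
\qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:RS}.}
We use Ginibre's duplication of variables \cite{Gi}. The map $(\theta,\theta')\mapsto(\theta+\theta',\theta-\theta')$ is a surjective endomorphism of a torus, so it preserves Haar measure. By (\ref{fourier}),
$$F(x)F(y)=\iint\e^{i\langle x+y,\theta\rangle}\e^{i\langle x-y,\theta'\rangle}\,\Phi(\theta+\theta')\Phi(\theta-\theta')\,d\theta\,d\theta'.$$
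The product $\Phi(\theta+\theta')\Phi(\theta-\theta')$ is a positive constant times
$$\exp\Big(2\sum_jw_j\cos\langle x_j,\theta\rangle\cos\langle x_j,\theta'\rangle\Big).$$
Expanding the exponential writes it as a uniformly convergent series $\sum_lg_l(\theta)g_l(\theta')$, where the $g_l$ are real and even. Their Fourier coefficients are real, and
$$F(x)F(y)=\sum_l\hat g_l(x+y)\,\hat g_l(x-y).$$
The case $y=0$ reads $\sum_l\hat g_l(x)^2=F(x)F(0)$. The Cauchy--Schwarz inequality now gives $F(x)^2F(y)^2\le F(x+y)F(x-y)F(0)^2$, which is the claim.
\qed

\end{document}
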